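# The Cost of Reducing the Lambda Discrepancy with Deterministic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-discrepancy compares two TD($\lambda$) value functions, and it has been proposed as an objective for learning memory under partial observability. We ask how much memory this objective can demand. For deterministic memory functions, a fixed discount factor and the occupancy-weighted norm, we show that $\Theta(1/\varepsilon^2)$ bits are necessary and sufficient in the worst case to bring the discrepancy below $\varepsilon$. The upper bound holds in every finite POMDP, regardless of its numbers of states, actions and observations. It holds for all pairs of $\lambda$ values at once, and a local search attains it. The exponent changes when hidden states are few. With $n$ hidden states and arbitrarily rich observations, $\tilde O(\sqrt{\log n}/\varepsilon)$ bits reconcile TD(0) with Monte Carlo, and $\Omega(1/\varepsilon)$ bits can be necessary when $n\le\varepsilon^{-3}$. By comparison, accurate value prediction can require $\Omega(n)$ bits.

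## 1 Introduction

An agent whose observations are not Markov must decide what to remember. The paper *Resolving Partial Observability in Decision Processes via the Lambda Discrepancy*, which we cite as [LD], offers a criterion that needs no access to hidden states (see also its later version, Allen et al., 2024). The agent evaluates a fixed policy with TD($\lambda$) for two values of $\lambda$, then searches for a memory function under which the two answers agree. One of the optimizers in [LD] hill-climbs over deterministic memory functions with one to three bits.

How many bits might such a search need? One might expect the answer to grow with the environment, as the memory needed for accurate prediction does. But the $\lambda$-discrepancy only asks two estimators to agree, and both change whenever the memory does. This makes both directions difficult. Storing a missing fact can create a new discrepancy, so successive repairs need not make progress. Conversely, a well-chosen memory might make errors cancel, so showing that it loses information does not give a lower bound.

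Our contributions are these:

1. We show that $b$ bits reduce all $\lambda$-discrepancies to $O(1/\sqrt b)$ in every POMDP, and give an algorithm that finds such a memory.
2. We prove a matching lower bound against every deterministic memory function.
3. For TD(0) against Monte Carlo, we improve the rate to $O(\sqrt{\log n}\,\log b/b)$ when there are $n$ hidden states.
4. We construct POMDPs with $O(b^3)$ hidden states in which this faster rate is optimal up to logarithmic factors.

## 2 Background

We consider a finite POMDP with hidden states $S$, observations $\Omega$, actions $A$ and discount $\gamma\in(0,1)$. Each observation is drawn from a distribution determined by the current state. Write $H=1/(1-\gamma)$. Rewards $r(s,a)$ lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

A *$b$-bit memory* consists of a set $M$ of at most $2^b$ states, a start state, and a deterministic update $m_{t+1}=\mu(\omega_t,m_t,a_t)$. As in Algorithm 1 of [LD], the policy $\pi(a\mid\omega)$ is fixed and memoryless while the memory is optimized.

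The tuple $z_t=(s_t,\omega_t,m_t,a_t)$ is a Markov chain, of which the agent sees $x_t=(\omega_t,m_t,a_t)$. Let $P$ be its transition operator, let $U=\gamma P$, and let

$$d(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(z_t=z)$$

be its discounted occupancy. Norms and inner products are those of $L^2(d)$, and $\Pi$ is conditional expectation given $x$ under $d$. The TD($\lambda$) value function (Sutton, 1988) is the fixed point $Q^\lambda$ of

$$\mathcal T_\lambda Q=\Pi(I-\lambda U)^{-1}\big(r+(1-\lambda)UQ\big). \tag{1}$$

Solving gives $Q^\lambda=\Pi\big(I-U(\lambda I+(1-\lambda)\Pi)\big)^{-1}r$, which is Equation 4 of [LD].

**Definition 1** *For $\kappa,\lambda\in[0,1]$, the $\lambda$-discrepancy of a memory $\mu$ is $\Delta^{\kappa,\lambda}(\mu)=\|Q^\kappa-Q^\lambda\|$.*

Appendix E.2 of [LD] considers occupancy weighting but adopts equal weights on observations. Proposition 2 below shows that equal weights admit no vanishing bound that is independent of the environment.

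The hidden-state value $q=(I-U)^{-1}r$ depends only on $(s,a)$ and is unaffected by the memory. The Monte Carlo value is $Q^1=\Pi q$. We write $\xi=q-Q^1$ and call $\mathcal E(\mu)=\|\xi\|^2\le1/4$ the *value error*. Shannon entropy in nats is denoted by $\operatorname{Ent}$.

## 3 A Memory Bound for Every POMDP

### 3.1 What can finite memory achieve?

Two obstacles determine the form of our question. First, the discrepancy cannot always be removed exactly.

**Proposition 1** *There is a POMDP with two states, two observations and one action in which every finite memory has $\Delta^{0,1}>0$.*

Second, rare observations cannot be given full weight.

**Proposition 2** *For every $b$ there is a one-action POMDP in which every $b$-bit memory has a reachable $x$ with $|Q^\kappa(x)-Q^\lambda(x)|\ge\gamma(1-\gamma)|\kappa-\lambda|/5$.*

*Proof:* See Appendix B for both propositions.

We therefore study the rate at which $\Delta^{\kappa,\lambda}$ can be made to decay. Put $c_\gamma=\gamma(1-\gamma)^{3/2}$.

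**Theorem 1** *Let $b\ge2$.*

*(a) For every POMDP and memoryless policy there is a $b$-bit memory $\mu$ such that*
$$\Delta^{\kappa,\lambda}(\mu)\le\frac{28H^2}{\sqrt b}\qquad\text{for all }\kappa,\lambda\in[0,1].$$

*(b) For every $\gamma$ there is a one-action POMDP in which every $b$-bit memory $\mu$ satisfies*
$$\Delta^{\kappa,\lambda}(\mu)\ge\frac{c_\gamma|\kappa-\lambda|}{6\sqrt b}\qquad\text{for all }\kappa,\lambda\in[0,1].$$

For fixed $\gamma$ and $\kappa\ne\lambda$, the worst-case cost of discrepancy $\varepsilon$ is thus $\Theta(1/\varepsilon^2)$ bits.

### 3.2 Growing and pruning a memory

A discrepancy exists only if the agent can predict some of its own future value errors.

**Lemma 1** *For every memory and every $\lambda$, $\|Q^\lambda-Q^1\|\le2H\sup_{k\ge1}\|\Pi U^k\xi\|$. Moreover, $\Delta^{0,1}\le2H\|\Pi U\xi\|$.*

*Proof:* See Appendix A.

If the agent can predict the error it will make in $k$ steps, it can carry that prediction forward and correct the error. Algorithm 1 alternates this step with the removal of rarely used memory states.

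---

**Algorithm 1** Grow and Prune

**Input:** POMDP, policy $\pi$, number of bits $b\ge2$.

Set $\eta=H/((b-1)\ln2)$ and let $\mu$ be the one-state memory.

**While** some $k\ge1$ has $\|\Pi U^k\xi\|^2>16\eta H$:

1. *Quantize.* Let $g=\Pi P^k\xi$. Let $J(x)$ be $2g(x)/\|g\|$ rounded toward zero to an integer, with $J=0$ at unreachable $x$.
2. *Grow.* Append a shift register, initially zero, that holds $J(x_{t-1}),\dots,J(x_{t-k})$ at time $t$.
3. *Prune.* Replace all memory states of occupancy below $2^{-(b-1)}$ by one absorbing state $\bot$.

**Return** $\mu$.

---

*Proof sketch for Theorem 1(a):* We track value error plus $\eta$ times the entropy of the memory state. Growing lowers this potential, because each register entry has bounded entropy. Pruning nearly pays for itself, because rare states contribute much entropy per unit of probability. The loop therefore ends within $b$ iterations, and Lemma 1 applies to its output. Appendix C gives the full proof. It also shows that, for fixed $\gamma$, the operation count is polynomial in $2^b$ and the size of the POMDP.

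### 3.3 The Next-Bit environment

Our lower bounds use *two-step environments*. Each is specified by a joint distribution of a cue $u$, a probe $y\in Y$ and a payoff $f\in\{0,1\}$, and has one action.

The initial hidden state is $(0,y,f)$, which emits $u$ from its conditional distribution given $(y,f)$. The next state is $(1,y,f)$, which emits $y$ and pays $(1-\gamma)f$. The process then enters an absorbing state. All other rewards are zero, and the three stages use disjoint observations. There are at most $4|Y|+1$ hidden states.

Let $m$ be the memory state after the cue, and define

$$V(y,m)=\mathbb E[f\mid y,m],\qquad \ell=\mathbb E[f-V(y,m)\mid u,m].$$

At the probe, every $Q^\lambda$ equals $(1-\gamma)V$. At the cue, Equation 1 gives $Q^\lambda=\gamma(1-\gamma)\,\mathbb E[\lambda f+(1-\lambda)V\mid u]$. The cues have total occupancy $1-\gamma$, so

$$\Delta^{\kappa,\lambda}=c_\gamma\,|\kappa-\lambda|\,\sqrt{\mathbb E\,\ell^2}. \tag{2}$$

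In the *Next-Bit* environment, the cue is uniform on $\{0,1\}^L$. An independent index $j$ is uniform on $\{1,\dots,L\}$. The probe is the prefix $u_{<j}$, and the payoff is $u_j$.

*Proof of Theorem 1(b):* Take $L=2b$ and let $p_j=\mathbb E[u_j\mid u_{<j},m]$. Then $\ell=L^{-1}\sum_j(u_j-p_j)$. Whatever the memory, the summands are martingale differences for the filtration generated by $(m,u_{\le j})$. Hence

$$\mathbb E\,\ell^2=\frac vL,\qquad\text{where }v=\frac1L\sum_j\mathbb E[p_j(1-p_j)]=\mathbb E(f-V)^2. \tag{3}$$

Let $h_2$ be binary entropy in bits. The chain rule gives $\sum_j\mathbb E\,h_2(p_j)\ge L-b=L/2$. The inequality $h_2(p)\le2\sqrt{p(1-p)}$ and Jensen's inequality then give $v\ge1/16$. So $\mathbb E\,\ell^2\ge1/(32b)$, and Equation 2 finishes the proof. ∎

Equation 3 is what rules out cancellation: in this environment, the squared discrepancy is exactly proportional to value error for every memory. Without memory $v=1/4$, so $b$ bits can at best halve the discrepancy.

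## 4 Memory Bounds with Few Hidden States

The Next-Bit environment has exponentially many hidden states. Many problems instead combine rich observations with a modest latent space. For these, the pair $(\kappa,\lambda)=(0,1)$ used for memory learning in [LD] admits a quadratically faster rate.

**Theorem 2** *Let $b\ge2$.*

*(a) For every POMDP with $n\ge2$ hidden states and every memoryless policy, there is a $b$-bit memory with*
$$\Delta^{0,1}\le C_\gamma\,\frac{\sqrt{\ln n}\,\ln b}{b},$$
*where $C_\gamma$ depends only on $\gamma$.*

*(b) For every $\gamma$ there is a one-action POMDP with $O(b^3)$ hidden states in which every $b$-bit memory satisfies*
$$\Delta^{\kappa,\lambda}\ge\frac{c_\gamma|\kappa-\lambda|}{1600\,(b+2)}\qquad\text{for all }\kappa,\lambda\in[0,1].$$

*Proof sketch:* For (a), we find a set of histories whose large subsets all give nearly the same value estimates and nearly the same belief over hidden states. We then record the predictable value error. The discrepancy that remains is a product of a change in values and a change in beliefs. Up to logarithms in $b$, these have sizes $\sqrt{1/b}$ and $\sqrt{\ln n/b}$.

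For (b), we build an environment in which $\ell$ correlates with the rank of the cue among the cues that share its memory state. Regrouping the cues does not help, since every group of two or more has high and low ranks. The full proofs are in Appendices D and E.

**Corollary 1** *Fix $\gamma$ and $c\ge3$. Among POMDPs with at most $\varepsilon^{-c}$ hidden states, the worst-case number of bits needed for $\Delta^{0,1}\le\varepsilon$ is $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$.*

The power of $\ln n$ in Theorem 2(a) cannot be lowered, because Next-Bit has $\ln n=O(b)$ and discrepancy $\Omega(b^{-1/2})$.

**Agreement is much cheaper than accuracy.** Modify Next-Bit so that the probe shows only $j$. There are now $n=4L+1$ hidden states. Hiding the prefix can only increase $\mathbb E(f-V)^2$, so it remains at least $1/16$ whenever $b\le L/2$. Small value error can therefore require $\Omega(n)$ bits, whereas a fixed discrepancy tolerance never requires more than a constant number.

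**Stochastic memory.** Appendix E.1 of [LD] treats the sampled next memory state as part of the action. Under that convention, Equation 2 also holds for stochastic memory. The proofs of Theorems 1(b) and 2(b) use only that $m$ takes at most $2^b$ values and is independent of $(y,f)$ given $u$, so both theorems carry over. Our lower bounds make no claim about value functions that average over the memory draw.

## 5 Related Work

Singh et al. (1994) identified the different limits of TD and Monte Carlo evaluation in POMDPs. [LD] and Allen et al. (2024) turned this difference into an objective and studied when it vanishes. The latter also give a non-Markov environment, Parity Check, with zero discrepancy. Their theorems concern detection and do not bound the memory needed to reduce the objective.

Other memory bounds have stronger goals and depend on the environment. Kutay et al. (2026) bound the control loss of $b$-bit controllers from above and below. Sharan et al. (2018) show that windows of length logarithmic in $n$ predict a hidden Markov model well on average, although such windows store whole observations. Like them, we use $\ln n$ as an information budget.

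Our upper bounds use the energy-increment method of weak regularity (Frieze and Kannan, 1999), with an entropy penalty in the spirit of Tao (2006). The method also yields $O(1/\varepsilon^2)$ bounds for Bayesian agreement (Aaronson, 2005) and for coarsening communication games (Bedaywi et al., 2026). For a single step and an $L^1$ error, Theorem 1(a) would be a routine application of it. The register and pruning steps handle recurrence, all $\lambda$, and the $L^2$ norm without a logarithmic loss. Theorem 2(a) goes below the usual rate by making the error a product of two increments. Conlon and Fox (2012) proved that weak regularity can require $2^{\Omega(1/\varepsilon^2)}$ parts. Their partitions must pass every rectangle test, whereas ours must control only one average per cue, so we need a separate lower bound.

Next-Bit is the augmented indexing problem of communication complexity (see Miltersen et al., 1998), and its entropy bound is standard. Our addition is Equation 3, which converts that bound into one on the discrepancy. Appendix E uses the classical dyadic factorization of the comparison matrix (cf. Kwapień and Pełczyński, 1970), subsampled in the manner of Newman (1991).

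## 6 Conclusion

Reducing the $\lambda$-discrepancy to $\varepsilon$ costs $\Theta(1/\varepsilon^2)$ bits of deterministic memory in the worst case. For TD(0) against Monte Carlo, the cost falls to $\tilde\Theta(1/\varepsilon)$ with polynomially many hidden states. These results concern a fixed policy and exact value functions. The constants are too large to say anything about memories of one to three bits, and we have not optimized their dependence on $\gamma$. We also have not determined the exact rate between polynomially and exponentially many hidden states, or whether Theorem 2(a) holds for every pair of $\lambda$ values.

## A Proof of Lemma 1 (Predictable Errors)

The definition of $d$ gives $\gamma\,dP\le d$. By Jensen's inequality, $\|Ug\|^2\le\gamma^2\,\mathbb E_dP(g^2)\le\gamma\|g\|^2$ for every $g$. The linear part of $\mathcal T_\lambda$ therefore has norm at most $(1-\lambda)\sqrt\gamma/(1-\lambda\sqrt\gamma)\le\sqrt\gamma$. Since $1/(1-\sqrt\gamma)\le2H$,

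$$\|Q^\lambda-Q^1\|\le2H\,\|\mathcal T_\lambda Q^1-Q^1\|.$$

Using $r=(I-U)q$ and $\Pi\xi=0$,

$$\mathcal T_\lambda Q^1-Q^1=\Pi(I-\lambda U)^{-1}(I-U)\xi=-(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\Pi U^k\xi .$$

The weights $(1-\lambda)\lambda^{k-1}$ sum to at most one. For $\lambda=0$, only the term $k=1$ remains. ∎

## B Proofs of Propositions 1 and 2 (Obstacles)

**Proposition 1.** The hidden state $s\in\{0,1\}$ is uniform and never changes. The reward is $(1-\gamma)s$, and each observation independently equals $s$ with probability $0.85$. Then $Q^1(x)=\Pr_d(s=1\mid x)$ and $\Pi r=(1-\gamma)Q^1$.

If $Q^0=Q^1$, Equation 1 gives $Q^1=\Pi PQ^1$. Take a reachable $x$ that maximizes $Q^1$, and let $m'=\mu(x)$. Both successors $(0,m')$ and $(1,m')$ have positive probability, so both attain the maximum.

However, every observation sequence is possible in both hidden states, so $0<\Pr_d(s=1\mid m')<1$. The current observation is independent of the memory given $s$. Bayes' rule then gives $Q^1(1,m')>Q^1(0,m')$, a contradiction. ∎

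**Proposition 2.** Use a two-step environment with cues $u\in\{1,\dots,2^b+1\}$, where $\Pr(u)\propto\alpha^u$. The probe is a string of $2^b+1$ bits that are independent given $u$. Bit $y_u$ is fair, and every other bit equals one with probability $3/4$. The payoff is $f=y_u$.

Some memory state $m$ receives at least two cues. Let $u^*$ be the most probable of them and let $u$ be another. The likelihood ratio of a probe under any two cues is at most $3$. So $V(y,m)\to y_{u^*}$ as $\alpha\to0$, uniformly over probes and groupings of cues. At cue $u$ we therefore have $\ell\to1/2-3/4$, and $|\ell|\ge1/5$ for small enough $\alpha$. Finally, $|Q^\kappa-Q^\lambda|=\gamma(1-\gamma)|\kappa-\lambda||\ell|$ at that cue. ∎

## C Proof of Theorem 1(a) (Grow and Prune)

Define $\Psi(\mu)=\mathcal E(\mu)+\eta\operatorname{Ent}(m)$, where $m$ is drawn from the occupancy. The policy ignores memory, so we may run all memories on the same trajectory. Sampling from $d$ means stopping that trajectory at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$. Note that $\mathcal E$ is the least mean squared error with which any function of $x$ predicts $q$.

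**Growing lowers $\Psi$ by at least $1.5\eta$.** Let $\xi$, $k$, $g$ and $J$ be as in the current iteration, and put $w=\|g\|J/2$. Rounding toward zero gives $wg\ge w^2$ and $|g-w|\le\|g\|/2$ pointwise. In particular $\|w\|\ge\|g\|/2$.

The grown memory determines the variable $W$ that equals $w(x_{\tau-k})$ if $\tau\ge k$ and zero otherwise. Shifting time by $k$,

$$\mathbb E[W\xi]=\gamma^k\langle w,P^k\xi\rangle=\gamma^k\langle w,g\rangle\ge\gamma^k\|w\|^2=\mathbb E\,W^2 .$$

Predicting with the old $Q^1$ plus $W$ shows that value error falls by at least

$$\gamma^k\|w\|^2\ \ge\ \frac{\|\Pi U^k\xi\|^2}{4\gamma^k}\ >\ \frac{4\eta H}{\gamma^k}\ \ge\ 4\eta k,$$

where we used $k\gamma^k\le\sum_{i=1}^k\gamma^i\le H$.

The $i$th register entry has mean absolute value $\gamma^i\,\mathbb E_d|J|\le2$. Entropy is at most cross-entropy against the distribution $2^{-|j|}/3$ on the integers, so each entry has entropy at most $\ln3+2\ln2<2.5$. By subadditivity, $\operatorname{Ent}(m)$ rises by at most $2.5k$. Thus $\Psi$ falls by at least $1.5\eta k$.

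**Pruning raises $\Psi$ by at most $\eta\ln2$.** Let $d$ now be the occupancy for the grown memory. Call $m$ *rare* if $d(m)<2^{-(b-1)}=e^{-H/\eta}$, and let $p$ be the total occupancy of rare states. The pruned memory has at most $2^{b-1}+1\le2^b$ states.

Let $\sigma$ be the first time the grown memory is in a rare state. The two memories agree before $\sigma$, and the pruned one equals $\bot$ from then on. Since $p\ge(1-\gamma)\mathbb E\gamma^\sigma$, we have $\Pr(\tau\ge\sigma)=\mathbb E\gamma^\sigma\le Hp$. Keeping the previous predictions outside $\bot$ and predicting zero on $\bot$ shows that value error rises by at most $Hp$.

For the entropy, give weight $1/2$ to $\bot$ and weight $d(m)/2$ to each retained state. These weights sum to at most one, so

$$\operatorname{Ent}_{\rm pruned}\le\ln2+\mathbb E\Big[\mathbf 1_{\tau<\sigma}\ln\frac1{d(m_\tau)}\Big]\le\ln2+\operatorname{Ent}_{\rm grown}-\frac{pH}{\eta}.$$

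The last step holds because a rare $m_\tau$ implies both $\tau\ge\sigma$ and $\ln(1/d(m_\tau))>H/\eta$. In $\Psi$, the two terms involving $Hp$ cancel.

**Termination.** Each iteration lowers $\Psi$ by at least $0.8\eta$. Initially $\Psi\le1/4$, and always $\Psi\ge0$. Since $\eta\ge1/b$, there are fewer than $b$ iterations. On exit, $\|\Pi U^k\xi\|\le4\sqrt{\eta H}$ for every $k$. Lemma 1, the triangle inequality and $\eta\le3H/b$ give

$$\Delta^{\kappa,\lambda}\le16H\sqrt{\eta H}\le28H^2/\sqrt b .$$

**Cost.** Since $|\xi|\le1$, the loop condition requires $\gamma^{2k}>16/b$, so only $k\le H\ln b$ need be tested. It also gives $\|g\|>4/\sqrt b$, and hence $|J|\le\sqrt b$. Every intermediate memory therefore has at most $2^b(2\sqrt b+1)^{H\ln b}=2^{O_\gamma(b)}$ states. Each iteration consists of linear algebra and rounding on the corresponding augmented chain. ∎

## D Proof of Theorem 2(a) (Few Hidden States)

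We first treat a single step. Let $x\to s\to(y,f)$ be a Markov chain of finitely supported variables, where $s$ takes at most $n$ values and $f\in[0,1]$. Let $\nu$ be the law of $x$.

For a nonempty subset $C$ of the support of $\nu$, write $\mathbb E_C$ for expectation given $x\in C$, and write $B_C$ for the corresponding law of $s$. Put $V_C(y)=\mathbb E_C[f\mid y]$, with value zero at impossible $y$. For $x\in C$, put $\ell_C(x)=\mathbb E[f-V_C(y)\mid x]$.

**Lemma 2** *For every integer $K\ge2$, the support of $\nu$ has a partition into at most $2^{5K}$ cells such that, with $C(x)$ the cell containing $x$,*
$$\sqrt{\mathbb E\,\ell_{C(x)}(x)^2}\le42\,\frac{\sqrt{\ln n}\,\ln K}{K}.$$

*Proof.* **Step 1: a stable set.** Define

$$\Gamma(C)=\mathbb E_C(f-V_C)^2+\frac{\operatorname{Ent}(B_C)}{\ln n}\in[0,2].$$

Let $C_0$ minimize $\Gamma(C)+K^{-1}\ln(1/\nu(C))$. Comparison with the whole support gives $\nu(C_0)\ge e^{-2K}$. For nonempty $C\subseteq C_0$, set

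$$D(C)=\mathbb E_C(V_C-V_{C_0})^2+\frac{\operatorname{KL}(B_C\,\|\,B_{C_0})}{\ln n}\ge0.$$

Suppose that $C$ has relative mass $p<1$ in $C_0$, and let $C'=C_0\setminus C$. The decompositions of variance and entropy, followed by the minimality of $C_0$, give

$$pD(C)+(1-p)D(C')=\Gamma(C_0)-p\Gamma(C)-(1-p)\Gamma(C')\le\frac1K\Big(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Big).$$

The last bracket is at most $p\ln(e/p)$. Hence

$$D(C)\le\ln(e/p)/K, \tag{4}$$

and this also holds for $p=1$.

**Step 2: a good cell.** Divide $[-1,1]$ into $2K$ intervals of length $1/K$. Split $C_0$ according to the interval containing $\ell_{C_0}(x)$, and let $C_1$ be the heaviest part. Its relative mass is at least $1/(2K)$.

To bound $\ell_{C_1}$, split $C_1$ according to the interval containing $\ell_{C_1}(x)$. Call a part *light* if its relative mass in $C_1$ is below $K^{-3}$, and *heavy* otherwise. Light parts contribute at most $2/K^2$ to $\mathbb E_{C_1}\ell_{C_1}^2$. By Equation 4, the value of $D$ on $C_1$ and on every heavy part is at most

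$$\alpha:=\ln(2eK^4)/K.$$

Let $G=V_{C_1}-V_{C_0}$, so that $\mathbb E_{C_1}G^2\le\alpha$. On $C_1$ we have $\ell_{C_1}=\ell_{C_0}-\mathbb E[G\mid x]$ and $\mathbb E_{C_1}\ell_{C_1}=0$. Also, $\ell_{C_0}$ varies by at most $1/K$ on $C_1$, and $\ell_{C_1}$ varies by at most $1/K$ on each part $F$. So for $x\in F$,

$$|\ell_{C_1}(x)|\le2/K+|\mathbb E_FG-\mathbb E_{C_1}G|. \tag{5}$$

Let $F$ be heavy. The inequality $\sum_s(\sqrt B-\sqrt{B'})^2\le\operatorname{KL}(B\|B')$ and the triangle inequality through $\sqrt{B_{C_0}}$ give $\sum_s(\sqrt{B_F}-\sqrt{B_{C_1}})^2\le4\alpha\ln n$. Put $\phi(s)=\mathbb E[G(y)\mid s]$. By the Markov property, Cauchy–Schwarz and Jensen,

$$
\begin{aligned}
|\mathbb E_FG-\mathbb E_{C_1}G|^2&=\Big|\sum_s(B_F-B_{C_1})\phi\Big|^2\le4\alpha\ln n\sum_s\big(\sqrt{B_F}+\sqrt{B_{C_1}}\big)^2\phi^2\\
&\le8\alpha\ln n\,\big(\mathbb E_FG^2+\mathbb E_{C_1}G^2\big).
\end{aligned}
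$$

Weighted by relative mass and summed over the heavy parts, the right side is at most $16\alpha^2\ln n$. Squaring Equation 5 and adding the light parts yields

$$\mathbb E_{C_1}\ell_{C_1}^2\le10/K^2+32\alpha^2\ln n\le33\alpha^2\ln n,$$

because $\alpha^2\ln n\ge10/K^2$ for $K,n\ge2$.

**Step 3: a partition.** Remove $C_1$, condition $\nu$ on what remains, and repeat. This conditioning does not change $V_C$ or $\ell_C$ for any remaining set $C$. Each round removes at least a fraction $e^{-2K}/(2K)$ of the remaining mass. After at most $\lceil4Ke^{2K}\ln K\rceil$ rounds, the remainder has mass at most $K^{-2}$, and we make it one more cell.

There are at most $2^{5K}$ cells, and $\mathbb E\,\ell_{C(x)}(x)^2\le33\alpha^2\ln n+K^{-2}\le36\alpha^2\ln n$. Finally, $\alpha\le7\ln K/K$. ∎

**The recurrent memory.** Put $T=\lceil2H\ln K\rceil$. The memory has a start state, a separate layer of states for each time $1,\dots,T$, and an absorbing state for later times. We build the layers in order.

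Suppose the layers through time $t<T$ are built, so that the law of $x_t$ is fixed. Apply Lemma 2 with

$$x=x_t,\qquad s=s_{t+1},\qquad y=(\omega_{t+1},a_{t+1}),\qquad f=q(s_{t+1},a_{t+1}).$$

These variables form a Markov chain because the policy is memoryless. Let $m_{t+1}$ record $t+1$ and the cell $C(x_t)$.

Since these memory states identify the time, $Q^1(x_{t+1})=V_{C(x_t)}(y)$ and $(\Pi P\xi)(x_t)=\ell_{C(x_t)}(x_t)$. Later layers affect neither identity. Times $t\ge T$ have total occupancy $\gamma^T\le K^{-2}$, and $|\Pi P\xi|\le1$ there. By Lemma 1,

$$\Delta^{0,1}\le2H\Big(42\,\frac{\sqrt{\ln n}\,\ln K}{K}+\frac1K\Big).$$

Take $K=\lfloor b/10\rfloor$. Once $b$ exceeds a threshold depending only on $\gamma$, we have $K\ge2$ and the memory has at most $T2^{5K}+2\le2^b$ states. For smaller $b$, use $\Delta^{0,1}\le1$ and enlarge $C_\gamma$. ∎

## E Proof of Theorem 2(b) (The Rank Environment)

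Let $L=b+2$. The cue $u$ is uniform on $\{0,1\}^L$, and we compare cues as binary integers.

**Lemma 3** *For $N=3200L^3$ there are functions $g_i,h_i:\{0,1\}^L\to\{\pm1\}$, $1\le i\le N$, such that for all cues and all $t\ge1$,*

$$\Big|\frac1N\sum_ig_i(u')h_i(u)-\frac{\operatorname{sgn}(u-u')}{L}\Big|\le\frac1{20L},\qquad\Big|\frac1N\sum_ig_i(u')\prod_{l=1}^th_i(u^{(l)})\Big|\le\frac{2t}{L}.$$

*Proof.* Draw a uniform level $j\in\{1,\dots,L\}$ and an independent uniform sign $\chi(v)$ for each $v\in\{0,1\}^j$. Set

$$h(u)=\chi(u_{\le j}),\qquad g(u')=(1-2u'_j)\,\chi(u'_{<j},\,1-u'_j).$$

Given $j$, the mean of $g(u')h(u)$ is $\operatorname{sgn}(u-u')$ if the two cues first differ at position $j$, and zero otherwise. Its overall mean is therefore $\operatorname{sgn}(u-u')/L$.

Similarly, $g(u')\prod_lh(u^{(l)})$ has conditional mean zero unless some $u^{(l)}$ first differs from $u'$ at position $j$. At most $t$ levels qualify, so its mean has absolute value at most $t/L$.

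Take $N$ independent copies of $(g,h)$. By Hoeffding's inequality, the empirical mean for a given tuple deviates by more than $t/(20L)$ with probability at most $2e^{-4Lt^2}$. There are $2^{L(t+1)}\le4^{Lt}$ tuples for each $t$, and $\sum_{t\ge1}2\cdot4^{Lt}e^{-4Lt^2}<1$. So some choice has no such deviation, and it satisfies both inequalities. ∎

**The environment.** Let $\rho=1/10$. Draw $i$ uniformly and independently of $u$. Then draw $\sigma,\zeta\in\{\pm1\}$ with

$$\Pr(\sigma,\zeta\mid u,i)=\tfrac14\big(1+\rho\sigma h_i(u)+\rho\sigma\zeta g_i(u)\big).$$

The probe is $y=(i,\sigma)$ and the payoff is $f=(1+\zeta)/2$. There are $8N+1=O(b^3)$ hidden states.

**The discrepancy.** Fix a memory state $m$ of positive probability. Let $\nu$ be the law of $u$ given $m$, and let bars denote means under $\nu$. Direct calculation gives

$$\mathbb E[\zeta\mid u,i]=0,\qquad\Pr(\sigma\mid u,i)=\frac{1+\rho\sigma h_i(u)}2,\qquad\mathbb E[\zeta\mid i,\sigma,m]=\frac{\rho\sigma\bar g_i}{1+\rho\sigma\bar h_i}.$$

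Averaging over $\sigma$ and $i$,

$$\ell=-\frac{\rho^2}{2N}\sum_i\frac{\bar g_i\,(h_i(u)-\bar h_i)}{1-\rho^2\bar h_i^2}. \tag{6}$$

**Testing against rank.** Define $\psi(u)=\mathbb E_{u'\sim\nu}\operatorname{sgn}(u-u')$. Then $|\psi|\le1$, $\mathbb E_\nu\psi=0$, and

$$\mathbb E_\nu\psi^2=\tfrac13\Big(1-\sum_u\nu(u)^3\Big). \tag{7}$$

To see Equation 7, take three independent draws from $\nu$, and sum $\operatorname{sgn}(u-u')\operatorname{sgn}(u-u'')$ over the three choices of which draw plays $u$. The sum is zero if all three coincide and one otherwise.

Multiply Equation 6 by $\psi$, average under $\nu$, and expand the denominator:

$$-\frac2{\rho^2}\,\mathbb E_\nu[\psi\ell]=\sum_{k\ge0}\rho^{2k}\,\frac1N\sum_i\bar g_i\,\bar h_i^{2k}\,\mathbb E_\nu[\psi h_i].$$

Write each product of means as an expectation over $2k+2$ independent draws from $\nu$. By Lemma 3, the term $k=0$ is at least $(\mathbb E_\nu\psi^2-1/20)/L$. The other terms have total absolute value at most $L^{-1}\sum_{k\ge1}2(2k+1)100^{-k}<1/(16L)$.

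Now average over $m$. We have

$$\mathbb E_m\sum_u\nu(u)^3\le\mathbb E_m\max_u\nu(u)=\sum_m\max_u\Pr(u,m)\le2^{b-L}=\tfrac14,$$

so Equation 7 gives $\mathbb E\psi^2\ge1/4$. Therefore

$$\sqrt{\mathbb E\,\ell^2}\ge|\mathbb E[\psi\ell]|\ge\frac{\rho^2}{2L}\Big(\frac14-\frac1{20}-\frac1{16}\Big)\ge\frac1{1600L}.$$

Equation 2 completes the proof. ∎
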